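# A sharp threshold for the one-population reduction of the stochastic Wilson–Cowan model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the inhibitory neurons can be eliminated from the stochastic Wilson–Cowan model of Zankoc, Biancalani, Fanelli and Livi. As in their reduction, $N$ bistable excitatory neurons are driven by $\gamma N$ inhibitory neurons that receive no feedback. We let $N\to\infty$ with all parameters fixed and identify an explicit critical ratio $\gamma_c$. A birth–death model of the excitatory neurons alone can have both the exact stationary histogram and the exact switching frequency. The smallest rate per neuron that allows this is of order $1$ for $\gamma<\gamma_c$, of order $\log N$ for $\gamma=\gamma_c$, and of order $N^{(\gamma-\gamma_c)/(\gamma+\gamma_c)}$ for $\gamma>\gamma_c$. The same lower bound holds for the squared noise amplitude of a Langevin reduction with any drift. If the mean-field drift is kept, and the amplitude is bounded above and below, then for $\gamma\ge\gamma_c$ the histogram itself is wrong by an exponential factor. The cause is a flat barrier top, whose exponent above the threshold is $1+\gamma/\gamma_c$ instead of $2$.

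## I. Introduction

Population models describe a neural circuit through a few collective variables. In the Wilson–Cowan model [1] these are the active fractions of an excitatory and an inhibitory population. Recurrent excitation can make two levels of activity stable, and a deterministic circuit then settles at one of them for good.

A finite circuit behaves differently. Individual neurons change state at random, and the resulting endogenous noise occasionally carries the whole population from one level to the other [2]. Two basic observables describe this regime: the stationary histogram of the activity and the frequency of the switches. Both are explicit for a single population, so it is natural to try to eliminate the inhibitors.

Zankoc, Biancalani, Fanelli and Livi [3] proposed such an elimination for inhibitors that receive no excitatory input. They obtained one Langevin equation for the excitatory fraction. Its drift is the mean-field drift, and its noise amplitude depends on the ratio $\gamma$ of the population sizes. They found good agreement with simulated histograms. This leaves open how much could be gained from better coefficients.

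Several lines of work bear on the question. Autonomous inhibitors act as a colored noise. The effective equations of Fox [4] and of Jung and Hänggi [5] become singular when the correlation time of such a noise equals the instability time of the barrier. This anticipates the location of our threshold, but concerns particular approximations. Weak-noise calculations [6,7] give escape exponents and show that the stationary law depends nonlocally on the drift. A more general reduction averages the coefficients conditionally on the retained variable [8,9]. For reversible diffusions it can only overestimate the transition frequency [10].

The ratio of the eigenvalues at a saddle is also known to govern exit locations, through the formal analysis of Maier and Stein [11]. Turner [12] proved that it determines how closely a Markov chain started on the separatrix approaches the saddle. The recent Eyring–Kramers theorem of Nectoux [13] covers irreversible diffusions with a smooth double-well quasipotential. We make no such assumption.

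Here we prove a bound for all one-population birth–death and Langevin reductions, and show that it is attained. We work with the exact master equation, without feedback, for large $N$. Below an explicit ratio $\gamma_c$, a reduction with bounded rates reproduces both observables. From $\gamma_c$ on, none does, even if its coefficients are fitted to the exact solution separately for every $N$. We determine the loss up to constant factors. We know of no earlier bound of this kind.

Section II defines the model and states the results. Section III follows a trajectory past the saddle. Section IV transfers the estimates to the stationary state and completes the proofs. Section V discusses their scope.

## II. The stochastic model and its one-population reductions

Let $x$ and $y$ be the active fractions among $N$ excitatory and $M=\gamma N$ inhibitory neurons. The ratio $\gamma>0$ is a fixed rational number. In the time units of the Langevin equations of [3], the transitions are

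$$
\begin{aligned}
x&\to x+1/N &&\text{at rate } N(1-x)f_E(\omega_{EE}x-\omega_{EI}y+h_E),\\
x&\to x-1/N &&\text{at rate } N\alpha_Ex,\\
y&\to y+1/M &&\text{at rate } N(1-y)f_I(h_I-\omega_{II}y),\\
y&\to y-1/M &&\text{at rate } N\alpha_Iy .
\end{aligned}\tag{1}
$$

We assume throughout that $f_E,f_I$ are smooth and positive, that $f_E'>0$ and $f_I'\ge0$, and that $\alpha_E,\alpha_I,\omega_{EI}>0$ and $\omega_{II}\ge0$.

The deterministic limit is $\dot x=A(x,y)$, $\gamma\dot y=A_I(y)$, where

$$A=(1-x)f_E-\alpha_Ex,\qquad A_I=(1-y)f_I-\alpha_Iy .$$

Since $A_I'<0$, the function $A_I$ has one zero $\bar y$. We assume bistability: $A(\cdot,\bar y)$ has exactly three zeros $x_-<x_s<x_+$ in $[0,1]$, all simple. The saddle $(x_s,\bar y)$ has eigenvalues $a$ and $-\lambda$, and we set

$$a=\partial_xA(x_s,\bar y),\qquad \lambda=\frac{|A_I'(\bar y)|}{\gamma},\qquad \gamma_c=\frac{|A_I'(\bar y)|}{a}.\tag{2}$$

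Thus $\gamma/\gamma_c=a/\lambda$. In (1), as in [3], a smaller inhibitory population is also a faster one. Other conventions amount to rescaling $\alpha_I$ and $f_I$, and the criterion is always the comparison of $a$ with $\lambda$.

Call the line $x=n/N$ *level $n$*, and put $n_\pm=\lfloor Nx_\pm\rfloor$. Let $\pi$ be the stationary law of $x$, and $\pi_n$ the mass of level $n$. The *switching frequency* $k$ is the long-run number of passages from level $n_-$ to level $n_+$ per unit time.

A *reduction* is either of the following. Its coefficients may depend on $N$ in any way.

- An irreducible birth–death chain on $\{0,\dots,N\}$, with birth rates $\tilde b_n$. Its *noise level* is $K=\max_{n_-\le n<n_+}\tilde b_n/N$.
- An Itô equation $dx=\tilde A(x)\,dt+\sqrt{\Gamma(x)/N}\,d\mathsf B$, reflected on $[0,1]$, with continuous coefficients and $\Gamma>0$. Its noise level $K$ is the maximum of $\Gamma$ between the two levels.

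Write $\tilde\pi$ for the stationary law of the reduction, and $\tilde P$ for its density in the second case. The classical formulas for the switching frequency are

$$\frac1{\tilde k}=\sum_{n_-\le n<n_+}\frac1{\tilde\pi_n\tilde b_n},\qquad \frac1{\tilde k}=2N\int_{n_-/N}^{n_+/N}\frac{dx}{\Gamma\tilde P}.\tag{3}$$

The *projected chain* is the reduction with death rates $\alpha_En$ and birth rates $N\,\mathbb E[(1-x)f_E\mid x=n/N]$, the expectation being stationary. The stationary fluxes between neighboring levels balance, so its stationary law is exactly $\pi$.

For small $s>0$, define $R(s)$ and $\Lambda_N$ as follows.

| | $\gamma<\gamma_c$ | $\gamma=\gamma_c$ | $\gamma>\gamma_c$ |
|---|---|---|---|
| $R(s)$ | $s$ | $s\sqrt{\log s^{-2}}$ | $s^{2\gamma_c/(\gamma+\gamma_c)}$ |
| $\Lambda_N$ | $1$ | $\log N$ | $N^{(\gamma-\gamma_c)/(\gamma+\gamma_c)}$ |

Put $\delta=R(N^{-1/2})$, so that $\Lambda_N=N\delta^2$, and let $J(d)=\{x: d\le|x-x_s|\le2d\}$. The symbol $\asymp$ means equality up to positive constant factors.

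**Theorem 1.** *Under the assumptions above, the following hold for large $N$.*

*(a) A reduction with noise level $K$ and $\tilde\pi(J(\delta))\le Q\,\pi(J(\delta))$ satisfies*

$$\tilde k\le CKQ\,\frac{k}{\Lambda_N},$$

*where $C$ depends only on the model.*

*(b) The projected chain has $\tilde k\asymp k/\Lambda_N$. Multiplying all its rates by a factor of order $\Lambda_N$ gives a reduction with $\tilde\pi=\pi$, $\tilde k=k$ and $K\asymp\Lambda_N$.*

*(c) Let $\gamma\ge\gamma_c$ and fix $K$. There are $d,c>0$ such that every Langevin reduction with drift $A(x,\bar y)$ and $K^{-1}\le\Gamma\le K$ satisfies*

$$\frac{\tilde\pi(J(d))}{\tilde\pi(J(\delta))}\ge e^{cN}\,\frac{\pi(J(d))}{\pi(J(\delta))}.$$

A reduction with bounded noise level and the correct $\pi$ and $k$ therefore exists if and only if $\gamma<\gamma_c$. Part (c) covers the equation of [3] and every bounded, uniformly positive correction of its amplitude.

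Theorem 1 follows from a description of the barrier top.

**Theorem 2.** *Under the same assumptions there are $r_0,c,C>0$ such that, for large $N$,*

$$\pi\big(J(R(r))\big)\le Ck\,e^{CNr^2}\qquad(N^{-1/2}\le r\le r_0),\tag{4}$$

$$\pi_n\ge\frac{ck}{NR(r_n)}\,e^{cNr_n^2}\qquad(n_-\le n\le n_+).\tag{5}$$

*Here $r_n\in[N^{-1/2},r_0]$ is the value for which $R(r_n)$ is closest to $|n/N-x_s|$.*

In particular, for $\gamma>\gamma_c$ and $C\delta\le d\le c$,

$$\log\frac{\pi(J(d))}{k}\asymp N d^{\,1+\gamma/\gamma_c}.$$

The following picture, which is not part of the proof, explains $R$. During a switch, the distance $s$ to the separatrix decays like $e^{-at}$. If $a>\lambda$, the deficit of inhibition that assists the switch decays more slowly, like $s^{\lambda/a}$. Suppose the noise stops helping at distance $s$. The deterministic flow then carries the state past the saddle at distance $s^{2\lambda/(a+\lambda)}=R(s)$. The smallest relevant $s$ is $N^{-1/2}$. The barrier top thus has width $\delta$, and a one-dimensional model needs a diffusion coefficient of order $\delta^2$ to cross it in unit time.

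For illustration, take the parameters of Fig. 4 in [3]. We read the caption as $f_E(s)=0.65+0.25\tanh(3.7s)$, the assignment of its two constants that makes $f_E$ positive. Then $\bar y\approx0.453$, $x_s\approx0.284$ and $\gamma_c\approx0.40$. The value $\gamma=0.25$ lies below the threshold, while $\gamma=1$ gives $\Lambda_N\approx N^{0.43}$.

## III. Analytic characterization of the passage near the saddle

Put $u=\bar y-y$, $w=(x,u)$ and $w_s=(x_s,0)$. The chain $W_t$ jumps by $\xi/N$ at rate $Ng_\xi(w)$, where $\xi\in\{(\pm1,0),(0,\pm1/\gamma)\}$. Let $\mathcal L$ be its generator, and let

$$b=\sum_\xi\xi g_\xi,\qquad B=\sum_\xi\xi\xi^Tg_\xi,\qquad H(w,p)=\sum_\xi g_\xi(w)(e^{p\cdot\xi}-1).$$

These functions extend smoothly beyond the square of states. On the square, $B$ is diagonal and positive definite. The second component of $b$ is $-\ell(u)u$, with $\ell>0$ and $\ell(0)=\lambda$, and its derivative is strictly negative.

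Let $w_\pm=(n_\pm/N,u)$, with $u=O(1/N)$, be lattice points at the two stable equilibria. Let $\tau_{\mathcal W}$ be the hitting time of $\mathcal W=\{w_-,w_+\}$.

We shall fix small numbers $\epsilon_0\gg\epsilon\gg\eta$, a large number $K_1$ and a small number $r_0$, in that order. Then $N$ is taken large. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the model. Starred constants and $\asymp_*$ may also depend on the numbers already fixed.

### A. Preliminary facts

The rate of upward jumps of $x$ increases with $u$, and $u$ is an autonomous birth–death chain. Hence $W$ is monotone for the coordinatewise order.

We use Harris's inequality [14; 15, Ch. II, Theorem 2.14 and Corollary 2.21]. For a finite monotone chain that jumps only between comparable states and starts at a fixed state, increasing functions of $(W_{t_1},\dots,W_{t_m})$ are positively correlated. Refining the time grid extends this to the path events used below.

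Every deterministic orbit converges to one of the three equilibria, since $u\to0$ and the limiting equation is scalar. The field $b$ points strictly into the square. The separatrix $\Sigma$ is therefore a smooth compact arc $x=x_\Sigma(u)$, which crosses the boundary transversally at both ends.

**Lemma 1.** *(i) For every $\theta>0$ and large $N$, uniformly in the initial state,*

$$\mathbb P(\tau_{\mathcal W}>e^{\theta N})\le\exp(-e^{\theta N/2}),\qquad \mathbb E\tau_{\mathcal W}\le e^{\theta N}.$$

*(ii) Let $V$ be a compact forward-invariant subset of one basin, and let $\theta>0$. From any state in $V$, the chain stays within $\theta$ of its deterministic orbit until $\tau_{\mathcal W}$, except with probability exponentially small in $N$.*

*Proof.* On a bounded time interval, the chain leaves a fixed neighborhood of its orbit with exponentially small probability, uniformly in the initial state [16].

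For (i), every orbit comes within a small distance $\theta'$ of an equilibrium in bounded time. There, a prescribed sequence of $O(\theta'N)$ jumps occurs within unit time with probability at least $e^{-C\theta'N}$. Near a stable equilibrium, such jumps lead to $\mathcal W$. Near the saddle, they lead to $(x_s-\theta',0)+O(1/N)$, from which the flow leads near a stable equilibrium. So $\mathcal W$ is reached in a time independent of $N$ with probability at least $e^{-C\theta'N}$. Choose $\theta'$ small and iterate.

For (ii), the orbits from $V$ converge uniformly to a stable equilibrium. Iterating the finite-time estimate gives the required closeness for an exponentially long time. Now apply (i). ∎

**Lemma 2.** *Let a chain $z_t$ have jumps $O(1/N)$, total rate $O(N)$ and drift $v(z)+O(1/N)$ in a bounded domain where*

$$\langle z-z',v(z)-v(z')\rangle\le-c|z-z'|^2 .$$

*Let $z_t^*$ solve $\dot z=v(z)$ in that domain, with $z_0^*=z_0$. Counting only times up to the exit of the chain, we have for all $j,\varrho\ge0$*

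$$\mathbb P\Big(\sup_{j\le t\le j+1}|z_t-z_t^*|\ge\varrho\Big)\le Ce^{-cN\varrho^2}.$$

*Proof.* Put $\Delta=z-z^*$ and $F=e^{\theta N|\Delta|^2}$, with a small constant $\theta$. Taylor expansion bounds the drift of $F$ by $(C-cN|\Delta|^2)F\le C-F$. The expectation of $F$ at time $j$, on survival, is therefore bounded. The maximal inequality for the nonnegative supermartingale $F_t+C(j+1-t)$, stopped at the exit, finishes the proof. ∎

### B. A coordinate across the separatrix

The next construction adapts to jump processes a device of Day [17] and of Bony, Le Peutrec and Michel [18].

**Lemma 3.** *On a planar neighborhood of $\Sigma$ there is a smooth function $\zeta$, vanishing on $\Sigma$, such that $\partial_x\zeta>0$, $\partial_u\zeta>0$ and $H(w,-\zeta\nabla\zeta)=0$. Moreover,*

$$b\cdot\nabla\zeta=\mu\zeta,\qquad \nabla\zeta^TB\nabla\zeta=2\mu+O(\zeta),\tag{6}$$

*where $\mu$ is smooth and positive, and $\mu(w_s)=a$.*

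*Proof.* The point $(w_s,0)$ is hyperbolic for the Hamiltonian flow of $H$, with eigenvalues $\pm a,\pm\lambda$. Its stable manifold is a smooth Lagrangian surface in $\{H=0\}$ containing $\Sigma\times\{0\}$. The tangent vectors along this curve are the initial values of the decaying solutions of

$$\dot v=Db\,v+Bp,\qquad \dot p=-Db^Tp .$$

Such solutions satisfy

$$p(0)\cdot v(0)=-\int_0^\infty p^TBp\,dt.\tag{7}$$

Thus $v(0)=0$ forces $p=0$. Near $\Sigma\times\{0\}$ the surface is consequently a graph $p=-\nabla S$, with $S=0$ and $\nabla S=0$ on $\Sigma$ and on its prolongation.

By (7), $\nabla^2S\ge0$ on $\Sigma$. Its kernel consists of decaying solutions with $p=0$, which are the vectors tangent to $\Sigma$. Hence $S=\zeta^2/2$, where $\zeta$ is $x-x_\Sigma(u)$ times a smooth positive function.

At a point of $\Sigma$, the vector $\nabla\zeta$ is the initial value of a decaying solution $p$. Its component $p_x$ keeps its sign, and

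$$p_u(0)=\int_0^\infty e^{\int_0^tA_I'/\gamma}\,(\partial_uA)\,p_x\,dt>0 .$$

So $\partial_u\zeta>0$.

Invariance of $\Sigma$ gives the first identity in (6), and differentiating it at $w_s$ gives $\mu(w_s)=a$. Expanding $H(w,-\zeta\nabla\zeta)=0$ in $\zeta$ gives the second identity and the positivity of $\mu$. ∎

For small $\epsilon_0$, the pair $(\zeta,u)$ gives coordinates on a rectangle $|\zeta|\le2\epsilon_0$ whose two ends lie outside the square. On the rest of the square, set $\zeta=-2\epsilon_0$ in the lower basin and $\zeta=2\epsilon_0$ in the upper one. Then $\zeta$ is continuous and nondecreasing in both coordinates.

The sets $\{\zeta\le-\epsilon_0\}$ and $\{\zeta\ge\epsilon_0\}$ are compact forward-invariant subsets of the two basins. Write $U=\{|\zeta|<\epsilon_0\}$, and $\tau_U$ for its exit time. The mean value theorem in the rectangle gives

$$\zeta=\beta_1(w)(x-x_s)+\beta_2(w)u,\qquad c\le\beta_1,\beta_2\le C.\tag{8}$$

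### C. Free motion

Start the chain in $U$, and let $\bar u_t$ be the deterministic evolution of $u_0$. Then $|\bar u_t|\asymp|u_0|e^{-\lambda t}$. Set

$$I_t=\int_0^t\mu(W_{t'})\,dt',\qquad Y_t=e^{-I_t}\zeta_t,$$

where $\zeta_t=\zeta(W_t)$ and $Y$ is frozen at $\tau_U$. Define the event

$$G(\varrho)=\big\{|Y_t-Y_0|\le\varrho\ \text{ and }\ |u_t-\bar u_t|\le\varrho(1+t)\ \text{ for all }t\big\}.$$

Finally, define $T(s)\ge0$ by $se^{aT(s)}=R(s)$. For small $r\le s$, the definition of $R$ gives

$$\frac rs\le\frac{R(r)}{R(s)}\le C\Big(\frac rs\Big)^{c},\qquad 0<c\le1.\tag{9}$$

**Lemma 4.** *(i) For $0\le\varrho\le\epsilon_0$,*

$$\mathbb P\big(\sup_t|Y_t-Y_0|\ge\varrho\big)\le Ce^{-(1-C\epsilon_0)N\varrho^2/2},\qquad \mathbb P(G(\varrho)^c)\le Ce^{-cN\varrho^2}.$$

*(ii) For every $D$ there are $L_D,p_D>0$ with the following property for large $N$. If $\zeta_0\ge-DN^{-1/2}$, then with probability at least $p_D$ the event $G(L_DN^{-1/2})$ holds and $Y_t\ge N^{-1/2}$ for all $t\ge1$. The same is true with signs reversed.*

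*(iii) Suppose $|\zeta_0|\le2s$, $L\ge1$ and $LR(s)\le c\epsilon_0$. On $G(Ls)$ we have $\tau_U>T(s)$ and*

$$|I_t-at|\le C,\qquad|\zeta_t|\le CLR(s)\qquad(t\le T(s)).$$

*Proof.* (i) By (6) and Taylor expansion, the drift of $e^{\pm N\varrho Y_t}$, divided by its value, is at most

$$(1+C\epsilon_0)N\varrho^2\mu e^{-2I_t}+Ce^{-I_t}.$$

The time integral of this expression is at most $(1+C\epsilon_0)N\varrho^2/2+C$. Optional stopping gives the first bound. For the second, also apply Lemma 2 to $u$ with radius $\varrho(1+j)$, and sum over $j$.

(ii) By (i), choose $D'$ so that $\sup|Y_t-Y_0|\le D'N^{-1/2}$ with probability at least $1/2$. If $\zeta_0\ge(D'+1)N^{-1/2}$, this already gives the bound on $Y$.

Otherwise, pass to a subsequence on which the initial states converge to a point of $\Sigma$. Up to an error $O(N^{-1/2})$, the process $\sqrt N(Y_t-Y_0)$ is a martingale with jumps $O(N^{-1/2})$. Its bracket on $[0,1]$ converges to a deterministic, strictly increasing function. The martingale central limit theorem [19, Theorem 7.1.4] shows that $Y_1\ge(D'+1)N^{-1/2}$ with probability bounded below. Restart at time $1$ and use the choice of $D'$.

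In both cases, take $L_D$ so large that the failure of $G$ removes at most half of this probability.

(iii) Put $T=T(s)$. We have $|\mu-a|\le C(|\zeta|+|u|)$ and $|\zeta_t|\le3Lse^{I_t}$. Since $\mu\ge c$ and $(1+T)^2\le Ce^{aT}$, integration gives

$$|I_t-at|\le C+CLR(s)\big(1+e^{I_t-at}\big)\qquad(t\le T\wedge\tau_U).$$

As $LR(s)$ is small, continuity bounds the left side by a constant. Then $|\zeta_t|\le CLR(s)<\epsilon_0$, so no exit occurs. ∎

Fix $L\ge1$, depending only on the model, such that (i) gives $\mathbb P(G(Ls)^c)\le Ce^{-2Ns^2}$. We take $\epsilon$ so small that (i) and (iii) apply with this $L$ for all $s\le2\epsilon$.

### D. The approach to the separatrix

An *entrance point* is a state with $\zeta=-\epsilon+O(1/N)$ and $u\ge-\eta$. All estimates below are uniform over entrance points.

Put $\Psi=e^{-N\zeta^2/2}$. Let $\mathbb P^*$ be the law of the chain whose rates in $U$ are multiplied by $\Psi(w+\xi/N)/\Psi(w)$. Its limiting drift is $b-\zeta B\nabla\zeta+O(\zeta^2)$. By Lemma 3, the corresponding equations are

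$$\dot\zeta=-\mu^*(w)\zeta,\qquad \dot u=-\ell(u)u-m(w)\zeta,\tag{10}$$

with $\mu^*,m$ smooth and positive, and $\mu^*(w_s)=a$.

On $\Sigma$, the Jacobian of (10) is triangular with negative diagonal. After multiplying $\zeta$ by a large constant, its symmetric part is negative definite throughout the thin rectangle. Lemma 2 therefore applies under $\mathbb P^*$.

Let $(-s_t,u_t^*)$ solve (10) from an entrance point. The solution stays in $U$ and converges exponentially to the saddle. Hence $s_t\asymp\epsilon e^{-at}$, and

$$u_t^*=u_0e^{-\int_0^t\ell}+\int_0^te^{-\int_{t'}^t\ell}\,m\,s_{t'}\,dt',\qquad e^{-\int_{t'}^t\ell}\asymp e^{-\lambda(t-t')}.$$

Always $u_t^*\ge-\eta$. For $t\ge1$ and small $\eta/\epsilon$, the integral exceeds twice any negative contribution of the first term. Consequently $u_t^*\ge cs_t$ for $t\ge1$. In the three regimes, $u_t^*$ is comparable, with starred constants, to $s_t$, to $s_t\log s_t^{-2}$ and to $s_t^{\lambda/a}$ respectively. Each of these expressions equals $R(s_t)e^{\lambda T(s_t)}$.

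Let $\sigma$ be the first time that $|\zeta_t+s_t|$ or $|u_t-u_t^*|$ reaches $\kappa s_t$. Here $\kappa$ is a small constant depending only on the model. Consider only times with $s_t\ge N^{-1/2}$, so that the overshoot is negligible. For $t\le\sigma$, the preceding estimates and (8) give

$$\frac{s_t}{2}\le-\zeta_t\le2s_t,\qquad x_s-x_t\ge c(s_t+|u_t|)\ge c_*R(s_t),\tag{11}$$

$$u_t\asymp_*R(s_t)e^{\lambda T(s_t)}\qquad\text{if also }t\ge1.\tag{12}$$

Summing Lemma 2 over unit intervals gives

$$\mathbb P^*(\sigma\le t)\le Ce^{-c_1Ns_t^2},\tag{13}$$

where $c_1>0$ depends only on the model.

Lemma 3 and Taylor expansion also give

$$\frac{\mathcal L\Psi}{\Psi}=-\tfrac12\nabla\zeta^TB\nabla\zeta+O(|\zeta|+N^{-1})=-a+O(|\zeta|+|u|+N^{-1}).$$

The error has bounded integral over the times under consideration. Put $q=N^{-1/2}e^{-N\epsilon^2/2}$. For a stopping time $\nu\le\sigma$ with $s_\nu\ge N^{-1/2}$, the change of measure is

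$$\frac{d\mathbb P}{d\mathbb P^*}\Big|_{\mathcal F_\nu}=\frac{\Psi(W_0)}{\Psi(W_\nu)}\exp\int_0^\nu\frac{\mathcal L\Psi}{\Psi}\,dt\ \asymp_*\ q\sqrt N\,s_\nu\,e^{N\zeta_\nu^2/2}.\tag{14}$$

**Proposition 5.** *Start at an entrance point and stop at $\mathcal W$.*

*(i) Let $N^{-1/2}\le r\le r_0$. The probability of reaching $\{x\ge x_s-2R(r)\}$, with $u\ge-\eta$ up to and including that time, is at most $C_*qe^{C_*Nr^2}$.*

*(ii) The probability of stopping at $w_+$ is at least $c_*q$.*

*(iii) Let $0\le x_s-n/N\le2R(r_0)$. With probability at least $c_*qe^{c_*Nr_n^2}$, the chain visits level $n$ at a point with $|u|\le C_*R(r_n)$.*

*Proof of (i).* Let $\nu$ be the minimum of $\sigma$ and the time at which $s_t=K_1r$. Write $s=s_\nu\ge K_1r$. For large $K_1$, (9) and (11) show that the target is not reached by time $\nu$. We take $r_0$ so small that $K_1r_0<s_1$ and $2R(r_0)\le\eta$.

Restart at $W_\nu$. We claim that the conditional probability of the event in (i) is at most

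$$C_*\exp\big(-N\zeta_\nu^2/2+c_1Ns^2/2+C_*Nr^2\big).\tag{15}$$

Target points with $u\ge-\eta$ have $\zeta\ge-C\eta$, by monotonicity. By Lemma 1(ii), reaching them from $\{\zeta\le-\epsilon_0\}$ before $\mathcal W$ has probability at most $e^{-c(\epsilon_0)N}$. For small $\epsilon$, this is at most $e^{-N\zeta_\nu^2/2}$.

It remains to treat the event $E$ that the target is reached before $\{\zeta\le-\epsilon_0\}$. For the restarted chain and any $h\ge0$, Lemma 4(i) gives

$$\mathbb P(\sup Y\ge-h)\le C\exp\big(-N\zeta_\nu^2/2+C\epsilon_0Ns^2+2Nsh\big).\tag{16}$$

We fix $\epsilon_0$ so that $C\epsilon_0\le c_1/4$.

If $\nu\le1$, then $s\ge c\epsilon$. On $E$, the constraint $u\ge-\eta$ implies $\sup Y\ge-C\eta$. For small $\eta/\epsilon$, (16) yields (15).

If $\nu>1$, drop the constraint on $u$. The event $E$ is increasing, and so is

$$F=\{u_t\ge\bar u_t-CN^{-1/2}(1+t)\ \text{ for all }t\}.$$

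For suitable $C$, Lemma 4(i) gives $\mathbb P(F)\ge1/2$. Harris's inequality then gives $\mathbb P(E)\le2\mathbb P(E\cap F)$. We may further intersect with $G(Ls)$, at an additive cost $Ce^{-2Ns^2}\le Ce^{-N\zeta_\nu^2/2}$.

On the resulting event, either the chain leaves $U$ on the upper side, so that $\sup Y>0$, or it reaches the target inside $U$ at some time $t$. In the second case, put $T=T(s)$. Equations (8) and (12) give

$$\zeta_t\ge-CR(r)+c_*R(s)e^{\lambda(T-t)}-CN^{-1/2}(1+t).$$

If $t\le T-C_*$, the second term dominates the first. Otherwise, Lemma 4(iii) gives $e^{-I_t}\le C_*s/R(s)$. In either case, by (9),

$$Y_t\ge-C_*s\,\frac{R(r)}{R(s)}-CN^{-1/2}\ge-C_*s(r/s)^c .$$

Apply (16) with $h=C_*s(r/s)^c$. Young's inequality gives $2sh\le c_1s^2/4+C_*r^2$, and (15) follows.

Multiplying (14) by (15) cancels the terms in $\zeta_\nu^2$. The probability in (i) is therefore at most

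$$C_*q\,e^{C_*Nr^2}\,\mathbb E^*\big[\sqrt Ns_\nu\,e^{c_1Ns_\nu^2/2}\big].$$

By (13), $\mathbb P^*(s_\nu\ge v)\le Ce^{-c_1Nv^2}$ for $v>K_1r$. The expectation is thus at most $C_*e^{C_*Nr^2}$.

*Proof of (ii).* Define $t_*$ by $s_{t_*}=K_1N^{-1/2}$. Take $K_1$ so large that (13) at $t_*$ is at most $1/2$, and that $\mathbb P(G(Ls))\ge1/2$ for $s_{t_*}\le s\le2\epsilon$. By (11) and (14),

$$\mathbb P(\sigma>t)\ge c_*q\,e^{Ns_t^2/8}\qquad(1\le t\le t_*).\tag{17}$$

On $\{\sigma>t_*\}$, restart at $t_*$ and apply Lemma 4(ii) with $D=2K_1$. On the event given there, $\zeta$ becomes positive and grows exponentially, so the chain leaves $U$ on the upper side. By Lemma 1(ii), it then stops at $w_+$ with probability at least $1/2$.

*Proof of (iii).* Put $d=x_s-n/N$. For small $r_0$, (11) shows that the chain starts below level $n$.

Fix $t\in[1,t_*]$. Consider $\{\sigma>t\}$, followed by $G(Ls_t)$ for the restarted chain. During the next $T(s_t)$ units of time, $|\zeta|\le CR(s_t)$ by Lemma 4(iii). At the end of that interval, $|u|\le C_*R(s_t)$ by (12). Hence $|x-x_s|\le C_2R(s_t)$ at that moment, for a starred constant $C_2\ge1$.

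Suppose first that $d\ge C_2R(s_{t_*})$. For small $r_0$, we can choose $t\in[1,t_*]$ with $C_2R(s_t)=d$. On the event just described, the chain has reached level $n$. At that visit $|u|\le C_*d$: use (11) if the visit precedes $t$, and (8) otherwise. By (9), $s_t\ge c_*r_n$, so (17) gives the required probability.

Suppose next that $d<C_2R(s_{t_*})$. Then $Nr_n^2\le C_*$ and $R(r_n)\asymp_*\delta$. Use the event from the proof of (ii), and put $T=T(s_{t_*})$. For fixed $t'\ge1$, at time $T+t'$ after the restart,

$$\zeta\ge c_*\delta e^{ct'},\qquad |u|\le C_*\delta(1+t').$$

Until then, $|\zeta|\le C_*\delta e^{Ct'}$. For a large constant $t'$, (8) gives $x>x_s$ at that time, so level $n$ has been visited. As before, (8) and (11) give $|u|\le C_*\delta$ at the visit. ∎

## IV. Extending the analysis to the stationary state

We first convert visits into residence times.

**Lemma 6.** *(i) Start on level $n$, within distance $\varrho\ge N^{-1/2}$ of $w_s$. The expected time on that level before $\tau_{\mathcal W}$ is at least $c/(N\varrho)$, unless the initial state is in $\mathcal W$.*

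*(ii) For $d\le R(r_0)$ and any initial state, the expected time in $J(d)$ before $\tau_{\mathcal W}$ is at most $C_*$.*

*Proof.* (i) If $\varrho\ge c$, the first holding time suffices. Otherwise, let $\tau$ be the exit time from the ball of radius $2\varrho$ about $w_s$. The drift there is $O(\varrho)$, and the variance per unit time is $O(1/N)=O(\varrho^2)$. Doob's inequality gives $\mathbb P(\tau\ge c)\ge1/2$.

Put $\psi=e^{-\theta|Nx-n|}$, with $\theta=C'\varrho$ and $C'$ large. In the ball, off level $n$,

$$\mathcal L\psi/\psi\ge N(c\theta^2-C\varrho\theta)\ge1 .$$

On level $n$, we have $\mathcal L\psi-\psi\ge-CN\varrho$. Dynkin's formula for $e^{-t}\psi$ now yields

$$CN\varrho\ \mathbb E[\text{time on level }n\text{ before }\tau]\ge1-\mathbb Ee^{-\tau}\ge c.$$

(ii) It suffices to show that, from every state, the time in question is at most $C_*$ with probability at least $c_*$. The Markov property then gives a geometric tail.

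Start in $U$, and use the event of Lemma 4(ii) with $D=0$ and the sign of $\zeta_0$. On this event $|Y_t|\asymp_*|Y_1|\ge N^{-1/2}$ for $t\ge1$. Thus $|\zeta_t|$ is comparable to $|Y_1|e^{I_t}$, which grows exponentially. After a bounded time, $|u_t-\bar u_t|$ is a small fraction of $|\zeta_t|$. Meanwhile $|\bar u_t|$ decays exponentially.

By (8), $|x-x_s|\asymp\max(|\zeta_t|,|\bar u_t|)$, except during a bounded time in which the two quantities are comparable. Each of them is of order $d$ for only a bounded time. This bounds the residence time until $\tau_U$.

From outside $U$, Lemma 1(ii) shows that, with probability at least $1/2$, the chain is near a stable equilibrium after a bounded time. It then stays there until $\tau_{\mathcal W}$. ∎

Cut the trajectory into *excursions* between successive visits to $\mathcal W$. Let $p(n)$ be the probability that an excursion from $w_-$ reaches level $n$. The next lemma shows that excess inhibition does not help it to do so.

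**Lemma 7.** *Let $n_-<n\le n_+$. The probability that an excursion from $w_-$ reaches level $n$, having visited $\{u<-\eta\}$ by then, is at most $e^{-c_*N}p(n)$.*

*Proof.* Run the unstopped chain from $w_-$ up to time $t=e^{\theta N}$. Let $E$ be the event of reaching level $n$, and $F$ the event of visiting $\{u<-\eta\}$.

The first visit to level $n$ occurs during an excursion from $w_-$. Counting these excursions gives $\mathbb P(E)\le CNt\,p(n)$. Lemma 2 gives $\mathbb P(F)\le Cte^{-cN\eta^2}$.

The event $E$ is increasing and $F$ is decreasing. By Harris's inequality,

$$\mathbb P(E\cap F)\le CNt^2e^{-cN\eta^2}p(n).$$

The first excursion lasts longer than $t$ with doubly exponentially small probability, by Lemma 1(i). On the other hand, $p(n)\ge e^{-CN}$, as a prescribed sequence of upward jumps shows. Choosing $\theta$ small proves the claim. ∎

Reversing both coordinates preserves every property used so far. All the estimates therefore have mirror versions for excursions from $w_+$.

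**Proof of Theorem 2.** Let $\phi_\pm$ be the stationary frequencies of excursions from $w_\pm$. The stationary mass of a set is the sum, over both signs, of $\phi_\pm$ times the mean time that one excursion spends in the set.

Let $p_\pm$ be the probability that an excursion from $w_\pm$ ends at $w_\mp$. Balance gives

$$k^\circ:=\phi_-p_-=\phi_+p_+ .$$

Let $\chi_-$ be the probability that an excursion from $w_-$ enters $\{\zeta\ge-\epsilon\}$ and first does so at an entrance point. An excursion that reaches $x\ge x_s-2R(r)$ while keeping $u\ge-\eta$ is of this kind, because $\zeta\ge-C\eta$ at its arrival. Lemma 7 and Proposition 5(i) give

$$\mathbb P\big(\text{an excursion from }w_-\text{ reaches }x\ge x_s-2R(r)\big)\le C_*\chi_-q\,e^{C_*Nr^2}.\tag{18}$$

Take $r=N^{-1/2}$ and use Proposition 5(ii). This gives $c_*\chi_-q\le p_-\le p(n_+)\le C_*\chi_-q$. Hence

$$\phi_-\chi_-q\asymp_*\phi_-p(n_+)\asymp_*k^\circ.\tag{19}$$

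We next show that $k\asymp_*k^\circ$. Clearly $k\ge k^\circ$. Every switch lies within one excursion.

Suppose an excursion from $w_-$ reaches level $n_+$ with $u\ge-\eta$. It is then in the set $\{x\ge(x_s+x_+)/2,\ u\ge-\eta\}$. For small $\eta$, this is a compact forward-invariant subset of the upper basin. By Lemma 1(ii), the excursion ends before returning to level $n_-$, except with exponentially small probability.

Together with Lemma 7, this bounds the probability of all exceptional cases by $e^{-c_*N}p(n_+)$. In those cases the expected number of further switches is at most $CNe^{\theta N}$, for any $\theta>0$, by Lemma 1(i). So an excursion from $w_-$ contains at most $2p(n_+)$ switches on average.

An excursion from $w_+$ must reach level $n_-$ before it can contain a switch, and the mirror argument applies to it. By (19) and its mirror image, $k\le C_*k^\circ$.

Now (18), (19), their mirror images and Lemma 6(ii) prove (4).

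For levels with $0\le x_s-n/N\le2R(r_0)$, combine Proposition 5(iii) with Lemma 6(i). This gives

$$\pi_n\ge\frac{c_*\phi_-\chi_-q}{NR(r_n)}\,e^{c_*Nr_n^2},$$

which is (5).

Every lower level $n\ge n_-$ must be visited on the way to a level at distance between $R(r_0)$ and $2R(r_0)$ below $x_s$. By Proposition 5(iii), it is therefore visited with probability at least $c_*\chi_-qe^{c_*Nr_0^2}$. One holding time, of mean at least $c/N$, gives (5) for it. Levels above $x_s$ follow by symmetry. ∎

**Proof of Theorem 1.** From now on all constants depend only on the model, unless stated otherwise.

(a) By (4), $\pi(J(\delta))\le Ck$. The set $J(\delta)$ has length $2\delta$ and contains at least $cN\delta$ levels. Restrict either formula in (3) to this set and apply the Cauchy–Schwarz inequality:

$$\frac1{\tilde k}\ge\frac{cN\delta^2}{K\,\tilde\pi(J(\delta))}\ge\frac{c\Lambda_N}{KQk}.$$

(b) The birth rates of the projected chain are of order $N$ between the two levels. Part (a) gives $\tilde k\le Ck/\Lambda_N$.

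For the converse, (9) gives $\sqrt Nr_n\ge R(r_n)/\delta$. Put $d_n=\max(\delta,|n/N-x_s|)$. By (5),

$$\sum_{n_-\le n<n_+}\frac1{\pi_n}\le\frac{CN}{k}\Big(\sum_nd_ne^{-cd_n^2/\delta^2}+Ne^{-cN}\Big)\le\frac{CN^2\delta^2}{k}.$$

Thus (3) gives $\tilde k\ge ck/\Lambda_N$. Multiplying all rates by $k/\tilde k$ preserves the stationary law and makes the frequency exact.

(c) The stationary density of the reduction is

$$\tilde P(x)\propto\frac1{\Gamma(x)}\exp\Big(2N\int_{x_s}^x\frac{A(x',\bar y)}{\Gamma(x')}\,dx'\Big).$$

Near $x_s$, we have $A(x,\bar y)/(x-x_s)\asymp1$. For small fixed $d=R(r)$, it follows that

$$\frac{\tilde\pi(J(d))}{\tilde\pi(J(\delta))}\ge cK^{-2}\exp\big(cNd^2/K-CKN\delta^2\big).$$

On the other hand, (5) gives $\pi(J(\delta))\ge ck$. By (4), the true ratio is at most $Ce^{CNr^2}$.

For $\gamma\ge\gamma_c$, we have $r/R(r)\to0$ as $r\to0$. Fix $r$, depending on $K$, so that $Cr^2\le cd^2/(2K)$. Since $\delta\to0$, the claim follows. ∎

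## V. Conclusion

For the bistable model without feedback, the elimination of the inhibitors has a sharp limit. If they relax faster than the excitatory activity leaves the saddle, a birth–death model with bounded rates has the exact histogram and the exact switching frequency. If they relax more slowly, the barrier top widens from $N^{-1/2}$ to $N^{-\gamma_c/(\gamma+\gamma_c)}$. Every bounded-noise reduction with the correct histogram then switches too rarely, by at least a constant times $N^{(\gamma-\gamma_c)/(\gamma+\gamma_c)}$. The projected chain attains this factor, in contrast with the reversible case, where projection cannot lower the frequency. The threshold depends only on the two eigenvalues of the saddle, and it persists for every positive value of the inhibitory coupling.

The results are asymptotic, and their constants are not uniform in the parameters. They do not quantify the error at the size $N=300$ simulated in [3]. The optimal reduction uses the exact stationary law as input, and we have not decided whether the mean-field drift can be retained below the threshold. Models with memory, long jumps or a different retained variable lie outside the class considered. Finally, the proof uses monotonicity, which fails when the excitatory neurons feed back on the inhibitors. That case remains open here.
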